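# The Limits of Hashing for De-anonymization of Heterogeneous Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Bringmann, Friedrich and Krohmer reconcile two subsamples of a power-law network in quasilinear time by hashing vertices in many rounds, each of which uses the matches found before. We ask what hashing can achieve without this feedback. We consider Chung–Lu graphs with constant average degree and exponent $2<\beta<3$, subsampled twice with the same constant rates, $\rho<1$ for edges and $\sigma$ for vertices. Let $\theta=\log(\rho\sigma)/\log(\beta-2)$. Suppose that the two graphs are hashed separately, using at most $n^{1-\varepsilon}$ seeds fixed in advance, with $n(\log n)^{O(1)}$ expected collisions. We prove that the expected fraction of vertices that collide with their own copy is at most $(\log n)^{-\theta+o(1)}$, and at most $(\log n)^{-2\theta+o(1)}$ if $\beta\le5/2$. These bounds hold regardless of running time. We also construct a seedless, quasilinear-time hash function that attains $\Omega((\log n)^{-2\theta})$ for all $2<\beta<3$, and $\Omega((\log n)^{-\theta})$ for $\beta>(7+\sqrt{17})/4\approx2.781$. This determines the optimal exponent in two ranges of $\beta$, where it follows different formulas, and up to a factor of two in between.

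**Keywords** Social networks · Locality-sensitive hashing · Lower bounds · Noise stability

## 1 Introduction

Suppose that the owners of two social networks each compute an identifier for every user, from the structure of their own network alone. If many people received the same identifier on both sides, the networks could be linked by sorting two lists. Neither owner would have to look at the other's graph.

Bringmann, Friedrich and Krohmer [4] obtain their quasilinear de-anonymization algorithm from identifiers of nearly this kind. They hash a vertex to a few of its already identified neighbors. Different vertices collide with probability $O(1/n)$, while the two copies of a vertex with enough identified neighbors collide with constant probability [4, Lemmas 9 and 10]. However, their hash function is rebuilt in each of $O(\log n)$ rounds from the matches found so far. It is natural to hope for a better hash function that does the same job in one round, directly from the initial seeds. In this paper we determine how far such an improvement can go.

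### 1.1 Model

We use the model of [4] with equal, constant subsampling rates. The underlying network $G$ is an $n$-vertex Chung–Lu graph with exponent $2<\beta<3$ and constant average degree. Two graphs $G_1,G_2$ are obtained independently from $G$ by keeping each vertex with probability $\sigma\in(0,1]$ and each remaining edge with probability $\rho\in(0,1)$. Their vertices are then randomly permuted. A set of $h=o(n)$ *seeds* is fixed before $G$ is drawn, and the seeds that survive in both graphs keep their names.

A *hashing scheme* consists of two functions with shared randomness. The $i$th function sees $G_i$ and the seed names, and assigns labels to some vertices of $G_i$. A *collision* is a pair of vertices, one from each graph, with equal labels. It is *true* if both stem from the same vertex of $G$.

### 1.2 Theoretical Results

Throughout, we write
$$s=\rho\sigma,\qquad \theta=\frac{\log s}{\log(\beta-2)}>0,\qquad \Lambda=\log\frac{n}{h+1},\qquad \beta^*=\frac{7+\sqrt{17}}4 .$$
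For $h\le n^{1-\varepsilon}$ we have $\Lambda=\Theta(\log n)$. Our main result applies to all hashing schemes, however much time they use and however much of their graph they inspect.

**Theorem 1** *In the model above, let $k=2$ if $\beta\le5/2$ and $k=1$ otherwise. Every hashing scheme with at most $n\Lambda^{O(1)}$ expected collisions has at most $n\Lambda^{-k\theta+o(1)}$ expected true collisions.*

We complement it with a construction.

**Theorem 2** *In the model above, let $k=1$ if $\beta>\beta^*$ and $k=2$ otherwise. Let the seeds be the $h\ge0$ vertices of highest weight. There is a hashing scheme that runs in time $n(\log n)^{O(1)}$, never uses a label twice in the same graph, and has the following property. In expectation over the graphs, $\Omega(n)$ vertices form a true collision with probability $\Omega(\Lambda^{-k\theta})$ over the shared randomness.*

The scheme of Theorem 2 has at most $n$ collisions. Hence, with highest-weight seeds, the best expected fraction of true collisions is as follows.

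| Range of $\beta$ | Optimal fraction |
|---|---|
| $2<\beta\le5/2$ | $\Lambda^{-2\theta+o(1)}$ |
| $5/2<\beta\le\beta^*$ | between $\Omega(\Lambda^{-2\theta})$ and $\Lambda^{-\theta+o(1)}$ |
| $\beta^*<\beta<3$ | $\Lambda^{-\theta+o(1)}$ |

We do not determine the exponent in the middle range. Also, both theorems concern the hashing step only. Deciding which collisions are true is a separate task, performed in [4] by the $Y$-test.

### 1.3 Seeds and Rounds

By Theorem 1, a single hash table with $O(n)$ collisions cannot make a constant fraction of the vertices collide with their copies, even from $o(n)$ seeds. In the two outer ranges, $n^{1-\varepsilon}$ seeds yield the same exponent as no seeds at all.

One may also use several tables, each with $n(\log n)^{O(1)}$ expected collisions and all computed without feedback. Consider the outer ranges with $h\le n^{1-\varepsilon}$. Then $(\log n)^{k\theta+o(1)}$ tables are necessary and sufficient for $\Omega(n)$ vertices, in expectation, to form a true collision in some table. Necessity follows by summing Theorem 1 over the tables, and sufficiency by repeating Theorem 2 independently.

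For the parameters $\beta=2.5$, $\rho=0.5$, $\sigma=0.85$ of the Chung–Lu experiments in [4], the exponent is about $2.47$. It grows without bound as $s\to0$. In contrast, the algorithm of [4] uses $O(\log n)$ tables for every constant $s$, given $n^\varepsilon$ seeds and a sufficiently large constant average degree. Thus, for small $s$, no choice of hash function can replace its feedback.

### 1.4 Proof Overview

A vertex of weight $w$ typically has a neighbor of weight about $w^{1/(\beta-2)}$. Repeating this step, we reach a recognizable vertex after about $\log\Lambda/|\log(\beta-2)|$ steps. Such a path in $G_1$ also exists in $G_2$ with probability about $\Lambda^{-\theta}$.

Paths from different vertices merge, so the endpoint does not identify the start. The degrees along the path help, since a degree reveals about half of the bits of the corresponding weight. For $\beta>\beta^*$ these bits suffice. Otherwise our scheme uses a second path, which squares the probability.

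For the lower bound, we view the labels as nearly orthogonal vectors and expand them in the Fourier basis. Subsampling destroys the high-degree part. We show that the low-degree part is close to a matrix of rank $o(n)$, which cannot correlate with $n$ nearly orthogonal vectors. The rank bound reduces to a statement about weighted trees: for $\beta\le5/2$, every tree that is noticeably smaller than two full paths has a bottleneck.

### 1.5 Related Work

Korula and Lattanzi [10] analyzed seeded reconciliation of preferential attachment graphs. Chiasserini et al. [6] and Bringmann et al. [4] treated Chung–Lu graphs. Yu, Xu and Lin [17] showed that polylogarithmically many random seeds suffice when the maximum degree is $\Theta(\sqrt n)$. Rácz and Sridhar [15] and Vassaux [16] studied seedless recovery without restrictions on running time. In particular, [16] shows that a constant fraction can be aligned at every constant edge subsampling rate if the weights have finite mean and infinite variance. These methods process the two graphs jointly, and the known converse bounds do not limit hashing in our regime to a vanishing fraction.

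Labeling a graph by itself goes back to canonical labeling [1]. Dai et al. [8] use such labels to align Erdős–Rényi graphs under vanishing noise, comparing them by Hamming distance.

The closest lower bounds that we know concern the hypercube. They limit locality-sensitive hashing [13, 14] and agreement on common random bits [3]. There, agreeing on $\log n$ uniform bits under constant noise has probability $n^{-\Omega(1)}$. Theorem 2 shows that power-law graphs behave differently. We know of no earlier bound of either kind for hashing their vertices separately.

We borrow several ideas. Treating a hash function as a vector-valued function and studying its noise stability follows O'Donnell, Wu and Zhou [14]. Signed subgraph counts are a standard tool in graph matching; see [11]. Paths of rapidly growing weight come from the study of distances in power-law graphs [7], and disjoint paths to seeds serve as witnesses in [12]. Like the hash function of [4], ours is based on min-wise hashing [5].

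### 1.6 Organization

Section 2 fixes notation. Section 3 presents the hashing scheme and proves Theorem 2. Section 4 proves Theorem 1 and can be read independently of Sect. 3.

## 2 Preliminaries

Logarithms are natural unless a base is given, and $n$ is sufficiently large. We put
$$a=\beta-2\in(0,1),\qquad\kappa=1/a,$$
so that $s^{\log_\kappa\Lambda}=\Lambda^{-\theta}$. Since $h=o(n)$, we have $\Lambda\to\infty$.

### 2.1 Graph Model

Vertex $u\in[n]$ has weight $w_u=\delta(n/u)^{1/(1+a)}$ for a constant $\delta>0$. The total weight is $W=\Theta(n)$. Each pair $e=\{u,v\}$ is an edge of $G$ independently with probability $p_e=\min\{1,w_uw_v/W\}$. We write $V_i\subseteq[n]$ for the vertex set of $G_i$ before permuting. The hashing scheme knows the parameters of the model.

For $x\ge\delta$, exactly $\lfloor n(\delta/x)^{1+a}\rfloor$ vertices have weight at least $x$. Comparing sums with integrals shows that any $m$ vertices have total weight $O(n(m/n)^{a/(1+a)})$, and that $\sum_uw_u^2=O(w_1^2)$. The expected degree of $u$ in $G$ is $(1-o(1))w_u$, uniformly in $u$ [4, Lemma 2].

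### 2.2 Probabilistic Inequalities

Besides the inequalities of Chernoff and Paley–Zygmund, we use the following two.

**Lemma 1** *Consider events $\mathcal E_1,\dots,\mathcal E_m$ determined by finitely many independent bits.*

1. (Finner [9]) *If each bit influences at most two of the events, then $\Pr[\bigcap_j\mathcal E_j]\le\prod_j\Pr[\mathcal E_j]^{1/2}$.*
2. (van den Berg and Kesten [2]) *If the events are increasing, then the probability that they are witnessed by pairwise disjoint sets of bits is at most $\prod_j\Pr[\mathcal E_j]$.*

Part 1 applies to events about the degrees of distinct vertices.

## 3 Hashing in Quasilinear Time

Let $k$ be as in Theorem 2. The condition $\beta>\beta^*$ is equivalent to $\kappa-a<1/2$. We fix $\varepsilon\in(0,1/4]$ such that
$$\kappa-a<1/2-\varepsilon\quad\text{if }k=1.\tag{1}$$
Let $\gamma=a/8$ and $f=1+\lceil16/(a\gamma)\rceil$. We then choose a large constant $D$, and finally a large constant $x_o$. In this section, $C$ and $c$ denote positive constants that do not depend on $D$ or $x_o$.

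### 3.1 The Template

The *template* $T$ is a tree with root $o$. It consists of $k$ paths of length $K$ starting at $o$, each of whose last vertices has $f$ leaves as children. Every $z\in T$ has a *scale* $x_z$. The root has scale $x_o$, and the $j$th child of $z$ has scale $4^{j-1}(x_z/D)^\kappa$. Thus, for every child $z'$ of $z$,
$$4^{-f}D\le x_z\,x_{z'}^{-a}\le D.\tag{2}$$

Let $K_0$ be the largest $K$ for which all scales are at most $n^\gamma$. Let $K_1$ be the least $K$ for which all leaf scales exceed $w_{h+1}$. We take $K=\min\{K_0,K_1\}$. The scheme is in *seeded mode* if $K_1\le K_0$, and otherwise it ignores the seeds.

**Lemma 2** *We have $K\to\infty$ and $K\le\log_\kappa\Lambda+O(1)$. Any two scales differ by a factor of at least $4$. Outside seeded mode, every leaf has scale at least $n^{a\gamma/2}$.*

*Proof* Put $\lambda_z=\log x_z-(\log D)/(1-a)$. The $j$th child of $z$ has value $\kappa\lambda_z+(j-1)\log4$. Hence at depth $t$,
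$$\kappa^t\lambda_o\le\lambda_z\le\kappa^t(\lambda_o+\log4)+f\log4\le\tfrac32\kappa^t\lambda_o .$$
As $w_{h+1}=\delta e^{\Lambda/(1+a)}$, this gives $K_0=\log_\kappa\log n+O(1)$ and $K_1=\log_\kappa\Lambda+O(1)$. Together with the maximality of $K_0$, it gives the bound on the leaves.

For large $\lambda_o$, the first two inequalities show that values at different depths differ by at least $\log4$. So do the values of siblings. The two paths differ by $\kappa^{t-1}\log4$ at depth $t$, and their leaves differ by at least $(\kappa^K-f)\log 4$. □

Consequently $(CD)^{|T|}=(\log n)^{O(1)}$, and $\sum_zx_z^{-\varepsilon/2}$ is as small as we wish if $x_o$ is large.

### 3.2 The Algorithm

The *window* of $z$ is the interval $[x_z,2x_z)$. Windows are disjoint by Lemma 2. We split the window of $z$ into $\lceil x_z^{1/2-\varepsilon}\rceil$ *cells* of equal length. In $G_i$ we estimate the weight of $u$ by $\hat w_i(u)=\deg_{G_i}(u)/s$.

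A *copy* in $G_i$ is a homomorphism $\varphi:T\to G_i$ such that $\hat w_i(\varphi(z))$ lies in the window of $z$ for all $z$. Copies are injective. The *feature* of a copy is the list of the cells containing these estimates. In seeded mode we also require the leaves to be mapped to named seeds, and we add their names to the feature.

**Algorithm 1** Hashing $G_i$

1. List all copies in $G_i$ with their features.
2. Discard every feature that belongs to two different copies.
3. Let $\mathrm{Sig}_i(v)$ be the set of remaining features of copies with $\varphi(o)=v$.
4. If $\mathrm{Sig}_i(v)\ne\emptyset$, label $v$ by its first element in a shared random order.

The shared randomness assigns an independent random rank to every possible feature, and the algorithm reads only the ranks that it needs. By step 2, no label is used twice. If both signatures of $v$ are nonempty, then $v$ forms a true collision with probability
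$$\frac{|\mathrm{Sig}_1(v)\cap\mathrm{Sig}_2(v)|}{|\mathrm{Sig}_1(v)\cup\mathrm{Sig}_2(v)|}.\tag{3}$$

### 3.3 Estimating Weights

Let $d_z$ be the degree of $z$ in $T$, and let $t_z=x_z^{(1+\varepsilon)/2}$. A vertex is *central* for $z$ if its weight lies in the window of $z$, at distance at least $t_z$ from all cell boundaries. All but a fraction $Cx_z^{-\varepsilon/2}$ of the vertices with weight in the window are central. Define
$$M_z=\sum_{u:\,x_z\le w_u<2x_z}w_u^{d_z},\qquad M'_z=\sum_{u\in V_1\cap V_2\text{ central for }z}w_u^{d_z}.$$
Then $M_z$ is within a factor $C$ of $nx_z^{d_z-1-a}$.

Every window contains the weights of $\Omega(n^{3/4})$ vertices, and $w_1=O(n^{1-3\gamma})$. By Chebyshev's inequality, the following hold with probability $1-o(1)$ for all $z$ and $i$:

- $V_i$ has total weight $(1\pm n^{-2\gamma})\sigma W$;
- the vertices of $V_i$ contribute $(1\pm n^{-\gamma})\sigma M_z$ to $M_z$;
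- $M'_z=(1\pm Cx_z^{-\varepsilon/2})\sigma^2M_z$.

For the rest of this section we condition on such sets $V_1,V_2$. Different vertex pairs remain independent.

**Lemma 3** *Condition further on the presence, in one or both graphs, of a set of edges of maximum degree at most $2f+2$. Let $z\in T$.*

1. *If $u\in V_i$ and $w_u\le3x_z$, then $\Pr[|\hat w_i(u)-w_u|\ge t_z]\le\exp(-cx_z^\varepsilon)$.*
2. *Let $I$ be the window of $z$ or one of its cells. There are numbers $\pi_I(u)$, not depending on the conditioned edges, such that $\Pr[\hat w_i(u)\in I]\le\pi_I(u)^2$ and*
$$\sum_{u\in V_i}w_u^{d_z}\pi_I(u)\le\begin{cases}(1+Cx_z^{-\varepsilon/2})\,\sigma M_z&\text{for the window,}\\ CM_z\,x_z^{\varepsilon-1/2}&\text{for a cell.}\end{cases}$$

*Proof* If $w_u\le3n^\gamma$, no edge probability at $u$ is truncated, and $\hat w_i(u)$ has mean $w_u\pm C$. The Chernoff bound gives part 1. If $w_u>3x_z$, the mean is at least $(1-o(1))w_u$, so $\Pr[\hat w_i(u)<2x_z]\le e^{-cw_u}$.

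We may therefore take $\pi_I(u)=1$ if $w_u$ is within $t_z$ of $I$, and $\pi_I(u)=\exp(-c\max\{x_z,w_u\}^\varepsilon)$ otherwise. Vertices of the second kind contribute at most $Cn\exp(-cx_z^\varepsilon/2)\le CM_z/x_z$. Those of the first kind contribute at most $(1+n^{-\gamma}+Ct_z/x_z)\sigma M_z$ for the window, and at most $CM_z(|I|+2t_z)/x_z$ for a cell. □

A *candidate* is a map $\varphi:T\to V_1\cap V_2$ such that each $\varphi(z)$ is central for $z$. In seeded mode, its leaves are automatically seeds. A candidate is *present* if all its edges lie in both graphs. The expected number of present candidates is
$$\mu=(\rho^2/W)^{|T|-1}\prod_zM'_z .$$
By (2), $\mu\le n(CD)^{|T|}$.

To count copies, we sum over injective maps, condition on their edges, and apply Lemmas 1(1) and 3(2). This gives
$$\mathbb E[\text{number of copies in }G_i]\le2(\rho/W)^{|T|-1}\prod_z\sigma M_z=O(s^{-|T|}\mu).\tag{4}$$

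### 3.4 Analysis of Hash Collisions

A present candidate $\varphi$ is *clean* if two conditions hold in both graphs. First, each $\hat w_i(\varphi(z))$ lies in the same cell as $w_{\varphi(z)}$. Second, no other copy has the same feature. Clean candidates rooted at $v$ give distinct elements of $\mathrm{Sig}_1(v)\cap\mathrm{Sig}_2(v)$.

**Lemma 4** *Given that a candidate $\varphi$ is present, it is clean with probability at least $1/2$.*

*Proof* By Lemma 3(1), the first condition fails with probability at most $1/4$. Suppose that it holds and that $\varphi'\ne\varphi$ is a copy in $G_i$ with the same feature. Let $R$ be a connected component of $\{z:\varphi'(z)\ne\varphi(z)\}$. Then $\varphi'(R)$ avoids $\varphi(T)$, because the windows are disjoint, and $\varphi'=\varphi$ on the neighbors of $R$. In seeded mode $R$ contains no leaf.

Let $\nu(R)$ be the expected number of injective maps $R\to V_i\setminus\varphi(T)$ that have the prescribed cells and all required edges in $G_i$, including those to $\varphi(T)$. By Lemmas 1(1) and 3(2),
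$$\nu(R)\le W^{1-|R|}\prod_{z\in R}CM_zx_z^{\varepsilon-1/2}\prod_{z'\notin R\text{ adjacent to }R}\frac{2x_{z'}}W .$$
Call an edge from $z\in R$ to a child $z'\notin R$ an *exit*. We apply (2) to the edges inside $R$ and to the edge above $R$, if there is one. This yields
$$\nu(R)\le(CD)^{|R|}\,\alpha_R\prod_{\text{exits }zz'}\frac{x_zx_{z'}}n\prod_{z\in R}x_z^{\varepsilon-1/2},\tag{5}$$
where $\alpha_R=nx_o^{-1-a}$ if $o\in R$, and $\alpha_R=1$ otherwise.

Each exit contributes a factor of at most $n^{2\gamma-1}\le n^{-3/4}$. Each leaf in $R$ contributes at most $n^{-a\gamma/8}$. If $o\notin R$, then $R$ has an exit or a leaf, so $\nu(R)=n^{-\Omega(1)}$. The same bound holds if $o\in R$ and $R$ has at least two exits or at least $f-1$ leaves. There are only $2^{|T|}=(\log n)^{O(1)}$ sets $R$, so these cases contribute $o(1)$.

In the remaining case, $k=1$ and $R$ consists of the first $t\le K$ vertices of the path. The vertex at depth $j$ has log-scale $\kappa^j\lambda_o+(\log D)/(1-a)$. With a constant $C_D$ that does not depend on $x_o$, (5) gives
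$$\begin{aligned}\log\nu(R)&\le C_Dt+\lambda_o\Big(\kappa^{t-1}+\kappa^t-1-a-(\tfrac12-\varepsilon)\frac{\kappa^t-1}{\kappa-1}\Big)\\&=C_Dt-\lambda_o\,\frac{\kappa^t-1}{\kappa-1}\,\big(\tfrac12-\varepsilon-\kappa+a\big).\end{aligned}$$
The last factor is positive by (1), and $(\kappa^t-1)/(\kappa-1)\ge t$. For large $x_o$, these terms therefore sum to at most $1/10$. Over both graphs, the failure probability is at most $1/4+2/10+o(1)$. □

### 3.5 Quality Analysis

We next show that present candidates are spread over linearly many roots. Let $Z(v)$ be the number of those rooted at $v$.

**Lemma 5** $\sum_v\mathbb E[Z(v)^2]=O(\mu^2/n)$.

*Proof* Condition on a candidate $\varphi$ being present. Let $o\in Q\subseteq T$, and let $T[Q]$ have $e_Q$ edges and degrees $d_z^Q$. The expected number of present candidates that agree with $\varphi$ exactly on $Q$ is at most
$$(\rho^2/W)^{|T|-1-e_Q}\prod_{z\notin Q}M'_z\prod_{z\in Q}(2x_z)^{d_z-d^Q_z}\le\mu\,C^{|Q|}n^{e_Q-|Q|}\prod_{z\in Q}x_z^{1+a-d_z^Q}.$$
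By (2), this is at most $\mu$ times the product, over the components $Q'$ of $T[Q]$, of
$$C\,(C/D)^{|Q'|-1}\,x_{\mathrm{top}(Q')}^{1+a}/n,$$
where $\mathrm{top}(Q')$ is the vertex of $Q'$ closest to the root.

There are at most $4^fj$ connected sets $Q\ni o$ of size $j$. For $D\ge2C$ they contribute $O(\mu/n)$ in total. Each of the $(\log n)^{O(1)}$ disconnected sets contributes $O(n^{2\gamma-1}\mu/n)$. Summing over $\varphi$, weighted by the probability that it is present, proves the claim. □

*Proof of Theorem 2* Pick $v\in[n]$ uniformly, and let $Z'\le Z(v)$ count the clean candidates rooted at $v$. Lemmas 4 and 5 give $\mathbb E[Z']\ge\mu/(2n)$ and $\mathbb E[Z'^2]=O(\mu^2/n^2)$. By the Paley–Zygmund inequality, $Z'\ge\mu/(4n)$ with probability at least some constant $p_0>0$.

By (4) and Markov's inequality, with probability at least $1-p_0/2$ only $O(s^{-|T|}\mu/n)$ copies in $G_1$ and $G_2$ are rooted at $v$. If both events occur, then (3) is
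$$\Omega(s^{|T|})=\Omega(s^{kK})=\Omega(\Lambda^{-k\theta}).$$

To list the copies, process $T$ from the leaves upwards. Keep a vertex that is eligible for $z$ only if it has a kept neighbor for each child of $z$, and store these neighbors. This takes quasilinear time. Afterwards every partial copy on kept vertices that is built from the root downwards can be completed, so copies can be listed with polylogarithmic delay. By (4), their expected number is $n(\log n)^{O(1)}$. Steps 2–4 amount to sorting.

We stop without output after $n(\log n)^{C'}$ steps, for a large constant $C'$. This happens with probability $o(1)$, and thus affects $o(n)$ vertices in expectation. □

## 4 Lower Bound

We now prove Theorem 1, with $k$ as in its statement. The notation of Sect. 3 is no longer in use. Put
$$\ell=\log\Lambda,\qquad\eta=e^{-\ell^2},\qquad A=\ell^4,\qquad Y=\lfloor\Lambda/\ell^2\rfloor,\qquad L=\lfloor k\log_\kappa(Y/A)\rfloor-3 .$$
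Then $L=\Theta(\ell)$ and $s^L=\Lambda^{-k\theta+o(1)}$. We show that the expected number of true collisions is at most $s^Ln+ne^{-\Omega(\ell^2)}$.

A vertex is a *hub* if it is a seed or has weight at least $\delta e^Y$. All other vertices are *light*. Hubs have *level* $Y$, and a light vertex $u$ has level $\lfloor\log(w_u/\delta)\rfloor<Y$. Since $h\le ne^{-\Lambda}$, Sect. 2.1 shows that for all $0\le y\le Y$,
$$\text{level }y\text{ has }O(ne^{-(1+a)y})\text{ vertices, of total weight }O(ne^{-ay}).\tag{6}$$

The *color* of a light vertex $u$ consists of its level and $\lfloor\sqrt{w_u}/\eta\rfloor$. Level $y<Y$ thus has $O(e^{y/2}/\eta)$ colors. Every hub has a color of its own.

### 4.1 Fourier Expansion

Suppose that a label is used $b_1$ times in $G_1$ and $b_2$ times in $G_2$. If $\max\{b_1,b_2\}>1/\eta$, it causes at most $\min\{b_1,b_2\}\le\eta b_1b_2$ true collisions. We may therefore let each side erase the labels that it uses more than $1/\eta$ times, and we may ignore the labels of hubs. This loses $ne^{-\Omega(\ell^2)}$ true collisions in expectation.

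We condition on the shared randomness, on which hubs survive in each graph, and on all edges between hubs in both graphs. All bounds below are uniform in this conditioning. Only finitely many labels can now occur.

From here on, a *pair* has at least one light endpoint. For a pair $e$, let $X^i_e$ indicate that $e$ lies in $G$ and passes the edge subsampling for $G_i$, whether or not its endpoints survive. Its mean is $q_e=\rho p_e$. Since $e^Y=n^{o(1)}$, we have $q_{uv}=\rho w_uw_v/W\le n^{-\Omega(1)}$.

For light $v$, take the unit vector of its label in $G_i$, or zero if $v$ is absent or unlabeled. Let $F_i(v)$ be the average of this vector over the random permutation of $G_i$. The matrix $F_i$ with these rows has three properties.

- Its rows have norm at most $1$.
- Its operator norm is at most $\eta^{-1/2}$. Indeed, it is an average of 0/1 matrices with at most one $1$ per row and at most $1/\eta$ per column.
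- Renaming the light vertices of $G_i$ permutes its rows accordingly.

For random matrices we write $\langle F,F'\rangle=\mathbb E\sum_vF(v)\cdot F'(v)$ and $\|F\|^2=\langle F,F\rangle$.

For a set $S$ of pairs, let $U(S)$ be the set of its light endpoints. Define
$$\chi^i_S=\prod_{e\in S}\frac{X^i_e-q_e}{\sqrt{q_e(1-q_e)}},\qquad\psi^i_S=\sigma^{-|U(S)|/2}\,\mathbf 1[U(S)\subseteq V_i]\,\chi^i_S,$$
and $\hat F_i(v,S)=\mathbb E[F_i(v)\psi^i_S]$. For fixed $i$ the functions $\psi_S^i$ are orthonormal, so $\sum_S|\hat F_i(v,S)|^2\le1$.

Let $\bar F_i$ be the average of $F_i$ over the survival of the light vertices. Since $F_i$ does not depend on pairs with a missing endpoint,
$$\bar F_i(v)=\sum_S\sigma^{|U(S)|/2}\hat F_i(v,S)\chi^i_S.\tag{7}$$

Call $S$ *low* if $\rho^{|S|}\sigma^{|U(S)|}>s^L$. A low set satisfies $|S|<L$ or $|U(S)|<L$. Since $\rho<1$, it also satisfies $|S|\le L'$ for some integer $L'=O(\ell)$.

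The vertex subsamplings and permutations of the two sides are independent. Hence the expected number of remaining true collisions is $\langle\bar F_1,\bar F_2\rangle$. The correlation of $X_e^1$ and $X_e^2$ is $\rho(1-p_e)/(1-\rho p_e)\in[0,\rho]$, and different pairs are independent. By (7) and the Cauchy–Schwarz inequality,
$$\langle\bar F_1,\bar F_2\rangle\le\sum_{v,S}\rho^{|S|}\sigma^{|U(S)|}|\hat F_1(v,S)|\,|\hat F_2(v,S)|\le s^Ln+\sqrt n\,\|F^{\rm low}\|,\tag{8}$$
where $F^{\rm low}(v)=\sum_{S\text{ low}}\hat F_1(v,S)\psi^1_S$. From now on we consider only the first graph and drop the index $1$ from $F$, $X$, $\chi$ and $\psi$.

### 4.2 Averaging over Similar Weights

All weights are distinct, so the distribution of the graph is not invariant under renaming vertices. Nevertheless, the low coefficients essentially depend only on colors.

Let $\Gamma$ be the group of color-preserving permutations of $[n]$. It maps low sets to low sets. Let $\hat P(v,S)$ be the average of $\hat F$ over the $\Gamma$-orbit of $(v,S)$, and define
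$$P(v)=\sum_{S\text{ low}}\hat P(v,S)\,\psi_S\prod_{e\in S}\sqrt{1-q_e}.$$

**Lemma 6** *We have $\|P\|^2\le n$ and $\|F^{\rm low}-P\|^2\le ne^{-\Omega(\ell^2)}$.*

*Proof* Averaging does not increase the sum of the squared coefficients, which gives the first claim. The products $\prod_{e\in S}\sqrt{1-q_e}$ are $1-n^{-\Omega(1)}$, so it remains to compare $\hat P$ with $\hat F$.

Let $S$ be low. Every element of the orbit of $(v,S)$ equals $(gv,gS)$ for some $g\in\Gamma$ that moves at most $2(|U(S)|+1)=O(\ell)$ vertices. For such a $g$ put
$$b_e=\frac{q_{ge}-q_e}{\sqrt{q_e(1-q_e)}},\qquad\lambda_e=\sqrt{\frac{q_{ge}(1-q_{ge})}{q_e(1-q_e)}} .$$
By the definition of colors, $\Delta_u=|w_{gu}/w_u-1|$ is $O(\eta/\sqrt{w_u})$. It is zero unless $u$ is moved. Hence $\lambda_e=1+O(\eta)$ and
$$\sum_eb_e^2=O\Big(\sum_{\{u,u'\}}q_{uu'}(\Delta_u^2+\Delta_{u'}^2)\Big)=O\Big(\sum_uw_u\Delta_u^2\Big)=O(\ell\eta^2).$$

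By the renaming property, $\bar F(gv)$ is obtained from $\bar F(v)$ by substituting $X_{ge}$ for each $X_e$. This turns $\chi_e$ into $\lambda_e\chi_{ge}+b_e$. Comparing coefficients in (7) gives
$$\hat F(gv,gS)=\prod_{e\in S}\lambda_e\sum_{S'\supseteq S}\sigma^{(|U(S')|-|U(S)|)/2}\,\hat F(v,S')\prod_{e\in S'\setminus S}b_e .$$
We have $\prod_{e\in S}\lambda_e=1+O(\ell\eta)$ and $\prod_e(1+2b_e^2)-1=O(\ell\eta^2)$. Separating the term $S'=S$ and applying Cauchy–Schwarz to the others yields
$$|\hat F(gv,gS)-\hat F(v,S)|^2\le O(\ell^2\eta^2)\sum_{S'\supseteq S}2^{|S|-|S'|}|\hat F(v,S')|^2 .$$
The right side does not depend on $g$, so it also bounds $|\hat P(v,S)-\hat F(v,S)|^2$.

Now sum over $v$ and all low $S$. A set $S'$ has at most $2^{|S'|}$ low subsets, each with $2^{|S|-|S'|}\le2^{L'-|S'|}$. The total is therefore $O(\ell^2\eta^22^{L'}n)=ne^{-\Omega(\ell^2)}$. □

### 4.3 Bottlenecks

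To bound the rank of $P$ we need two facts about trees. A *skeleton* is a rooted tree $T$ whose vertices have levels $y_z\in\{0,\dots,Y\}$, where only non-root leaves may have level $Y$. We call these *hub leaves* and the other vertices light. Let $T_z$ be the subtree consisting of $z$ and its descendants. The *rarity* of $z$ is defined from the leaves upwards by
$$r_z=ay_z+\sum_{c\text{ child of }z}(r_c-y_z)^+,$$
where $t^+=\max\{t,0\}$. For every $z$ and every child $c$ of $z$, the definition gives
$$y_z\le\kappa r_z,\qquad r_c\le\kappa r_z,\qquad r_c\le r_z+y_z.\tag{9}$$

A vertex $u$ *carries* $T_z$ if some level-preserving homomorphism $T_z\to G$ maps $z$ to $u$ and is injective on edges.

**Lemma 7** *The expected number of vertices that carry $T_z$ is at most $n\exp(-r_z-y_z+O(|T_z|))$.*

*Proof* We show by induction that a fixed vertex $u$ of level $y_z$ carries $T_z$ with probability at most $C^{|T_z|-1}e^{ay_z-r_z}$, for a constant $C\ge1$. The claim then follows from (6).

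For a leaf the bound equals $1$. Otherwise, for each child $c$, consider the event that $u$ has an edge to a vertex that carries $T_c$ without using this edge. By Lemma 1(2), (6) and induction, its probability is at most
$$\min\big\{1,\;Ce^{y_z-ay_c}\cdot C^{|T_c|-1}e^{ay_c-r_c}\big\}\le C^{|T_c|}e^{-(r_c-y_z)^+}.$$
If $u$ carries $T_z$, these events have disjoint witnesses. Another application of Lemma 1(2) completes the induction. □

For a vertex $x$ of a skeleton, put
$$I_x=A+\tfrac12\sum_{z\notin T_x}y_z .$$
We call $x$ a *bottleneck* if $T_x$ contains all hub leaves and $r_x+y_x\ge I_x$. Informally, so few vertices carry $T_x$ that naming one of them, together with all colors outside $T_x$, leaves far fewer than $n$ possibilities. The next lemma is the source of the factor $2$ in Theorem 1.

**Lemma 8** *Every skeleton with a hub leaf and at most $L$ light vertices has a bottleneck.*

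*Proof* A hub leaf has rarity $aY$ and depth at most $L$. If $k=1$, then by (9) the root has rarity at least $a^{L+1}Y\ge A$, so it is a bottleneck.

Now let $k=2$, so that $a\le1/2$ and $\kappa\ge2$. Suppose that there is no bottleneck. If $T_c$ has $j$ vertices, then listing them by depth and using (9) gives
$$\tfrac12\sum_{z\in T_c}y_z\le\tfrac12r_c(\kappa+\dots+\kappa^j)\le r_c(\kappa^j-1).\tag{10}$$

We use the potential $\Phi(r,I)=\max_{0\le t\le r}t(I-t)$, which is nondecreasing in both arguments. Put
$$\Psi(r,J)=\Phi(r,r+J)=\begin{cases}rJ&\text{if }r\le J,\\(r+J)^2/4&\text{if }r\ge J.\end{cases}$$
It has the following two properties for $r,J\ge0$.

(i) For $\lambda\ge1$ we have $\Psi(r,\lambda J)\le\lambda\Psi(r,J)$. This holds because $\Psi(r,J)/J$ is nonincreasing in $J$.

(ii) If $0\le y\le\min\{\kappa r,J\}$ and $r'=r+(1-a)y$, then $\Psi(r',J)\le\kappa\Psi(r,J)$.

To prove (ii), we may assume $J>0$ and scale to $J=1$. If $r'\le1$, the claim follows from $r'\le\kappa r$. Otherwise $r>a$ and $\Psi(r',1)\le(r+2-a)^2/4$. This convex function of $r$ is at most $\kappa r$ at $r=a$, and also at $r=1$ since $a(3-a)^2\le4$. That settles $a\le r\le1$. For $r>1$, its ratio to $(r+1)^2/4$ is at most $(3-a)^2/4\le\kappa$.

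Let $x^*$ be the lowest common ancestor of the hub leaves. Consider a step from a vertex $x$ to its child $x'$ on the path from the root to $x^*$. Let the subtrees of the other children $c$ of $x$ have $j$ vertices in total. We claim that
$$\Phi(r_{x'},I_{x'})\le\kappa^{j+1}\Phi(r_x,I_x).\tag{11}$$
Put
$$y=y_x,\qquad E=\sum_{c\ne x'}(r_c-y)^+,\qquad r=r_x-E,\qquad J=I_x-r,\qquad r'=r+(1-a)y.$$
Since $r=ay+(r_{x'}-y)^+$, we have $y\le\kappa r$ and $r_{x'}\le r'$. Since $x$ is not a bottleneck, $J\ge y+E$. In particular $y\le J$, and $r_c\le J$ for all $c\ne x'$. By (10), the superadditivity of $j\mapsto\kappa^j-1$, and $a\le 1/2$,
$$I_{x'}\le r+J+y/2+J(\kappa^j-1)\le r'+\kappa^jJ .$$
Properties (i) and (ii) now give
$$\Phi(r_{x'},I_{x'})\le\Psi(r',\kappa^jJ)\le\kappa^{j+1}\Psi(r,J)=\kappa^{j+1}\Phi(r,I_x),$$
and (11) follows from $r\le r_x$.

At the root, the potential is at most $A^2/4$. At $x^*$ it is at least $r_{x^*}I_{x^*}/4$, as we see by taking $t=r_{x^*}/2\le I_{x^*}/2$. Let $N=|T\setminus T_{x^*}|$; these $N$ vertices are all light. Multiplying (11) along the path yields
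$$r_{x^*}I_{x^*}\le\kappa^NA^2 .$$

If $x^*$ is a hub leaf, the left side is at least $aY^2$, and $N\le L$. Otherwise $x^*$ has two children $c_1,c_2$ from which paths with $j_1$ and $j_2$ light vertices lead to hub leaves. Then $N+1+j_1+j_2\le L$. By (9), and since $x^*$ is not a bottleneck,
$$r_{x^*}I_{x^*}\ge ar_{c_1}\cdot r_{c_2}\ge a^{j_1+j_2+3}Y^2 .$$
In both cases $Y^2\le\kappa^{L+2}A^2$, which contradicts the choice of $L$. □

### 4.4 Bounding the Rank

**Lemma 9** *The submatrix of $P$ formed by the rows in $V_1$ has expected rank at most $ne^{-A+O(\ell^3)}$.*

*Proof* We first write the columns of $P$ in terms of subgraph counts, and then find a small spanning set for these counts.

A *pattern* $H$ is a rooted graph with at most $2L'+1$ vertices and at most $L'$ edges. Its vertices have colors and integer exponents $j_z$ with $\sum_z|j_z|\le2L'$. We require that the root has a light color, and that $H$ has fewer than $L$ edges or at most $L$ light vertices. For light $v\in V_1$ put
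$$N_H(v)=\sum_\varphi\prod_zw_{\varphi(z)}^{j_z/2}\prod_{zz'\in E(H)}X_{\varphi(z)\varphi(z')}.\tag{12}$$
Here $\varphi$ ranges over the injective color-preserving maps that send the root to $v$ and all light vertices into $V_1$. Every edge of a pattern is required to have a light endpoint.

In the definition of $P$, a pair $e=\{u,u'\}\in S$ contributes the factor $X_eq_e^{-1/2}-q_e^{1/2}$, where $q_e=(\rho/W)w_uw_{u'}$. The coefficients $\hat P$ are constant on orbits. Expanding the products therefore shows that every column of our submatrix is a linear combination of the vectors $N_H$.

*Splitting a pattern.* Let $R$ be a set of light vertices of $H$ that contains the root. Suppose that all edges leaving $R$ end in one vertex $x$. Let $g_u(v)$ be the sum (12) for $H[R\cup\{x\}]$, restricted to $\varphi(x)=u$ and without the weight factor of $x$. Let $m_u$ be the corresponding sum for $H-R$, rooted at $x$ and evaluated at $u$. Then
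$$\sum_um_ug_u=N_H+\sum_{H'}N_{H'}.\tag{13}$$
The patterns $H'$ arise from the nonempty ways of identifying vertices of $R$ with distinct, equally colored vertices outside $R\cup\{x\}$. Exponents are added and parallel edges are merged. No loops arise, so each $H'$ is a pattern with fewer vertices than $H$. If no edge leaves $R$, the same identity holds with a scalar multiple of $N_{H[R]}$ on the left.

*A spanning set.* The *body* of $H$ is the component of the root in the subgraph induced by the light vertices. It has at most $L$ vertices. We choose generators in three cases.

(a) The body contains a cycle. Then $N_H$ is supported on vertices that lie in a connected light subgraph of $G$ with $j\le L$ vertices and $j$ edges. We take the unit vectors of all such vertices. Their expected number is at most
$$\sum_{j\le L}j\,n^jj^{2j}(\delta^2e^{2Y}/W)^j=e^{O(\ell Y)}.$$

(b) No edge leaves the body $R$. We take $N_{H[R]}$. Counting graphs, colors and exponents shows that there are at most $e^{O(\ell Y+\ell^3)}$ such vectors.

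(c) The body is a tree with at least one edge to a hub. We form a skeleton $T$ from the body by attaching a separate hub leaf for each such edge. By Lemma 8 it has a bottleneck $x$, which we choose depending only on $T$. Let $R=T\setminus T_x$.

If $R$ is empty, then $N_H$ is supported on the vertices that carry $T$, and we take their unit vectors. Otherwise all edges of $H$ that leave $R$ end in the vertex corresponding to $x$, so (13) applies. Moreover, $m_u=0$ unless $u$ carries $T_x$. We take the vectors $g_u$ for all $u$ that carry $T_x$.

Given $T$, such a vector is determined by $u$ and by the colors and exponents on $R$. These colors and exponents can be chosen in
$$\prod_{z\in R}O(L'e^{y_z/2}/\eta)=\exp\big(I_x-A+O(\ell^3)\big)$$
ways. By Lemma 7 and the bottleneck inequality, the expected number of vertices $u$ is at most $n\exp(-I_x+O(\ell))$. The skeletons that occur have $O(\ell)$ vertices, so there are $e^{O(\ell^2)}$ of them. Case (c) thus contributes $ne^{-A+O(\ell^3)}$ generators in expectation.

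By (13) and induction on the number of vertices of $H$, the generators span all vectors $N_H$. Cases (a) and (b) contribute $e^{o(\Lambda)}$ generators in expectation, which is at most $ne^{-A}$ because $n\ge e^\Lambda$. □

*Proof of Theorem 1* The rows of $F$ outside $V_1$ vanish. The nuclear norm of a matrix of rank $r$ is at most $\sqrt r$ times its Frobenius norm, and $F$ has operator norm at most $\eta^{-1/2}$. Hence Cauchy–Schwarz and Lemmas 6 and 9 give
$$\langle P,F\rangle\le\eta^{-1/2}\big(ne^{-A+O(\ell^3)}\big)^{1/2}\|P\|\le ne^{-\Omega(\ell^4)}.$$
Using Lemma 6 again, we obtain
$$\|F^{\rm low}\|^2=\langle F^{\rm low},F\rangle\le\langle P,F\rangle+\sqrt n\,\|F^{\rm low}-P\|\le ne^{-\Omega(\ell^2)}.$$
We insert this into (8), average over the conditioning, and add the collisions set aside at the start of Sect. 4.1. The expected number of true collisions is at most
$$s^Ln+ne^{-\Omega(\ell^2)}=n\Lambda^{-k\theta+o(1)}.\qquad\square$$

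## 5 Conclusion

We have shown how far the hashing step of [4] can be improved when it receives no feedback from earlier matches. With equal constant subsampling rates and no seeds, the two sides can give matching identifiers to an inverse polylogarithmic fraction of the vertices. No scheme with a quasilinear number of collisions does better than inverse polylogarithmic, even with $n^{1-\varepsilon}$ seeds fixed in advance. The exponent equals the cost of one path to the hubs for $\beta>\beta^*$, and the cost of two paths for $\beta\le5/2$.

Two questions remain open. For $5/2<\beta\le\beta^*$, templates with short side branches may beat both of ours, and we do not know the optimal exponent. We also do not know how the optimal fraction grows if the two sides may exchange $o(n)$ bits before they hash.

## References

1. Babai, L., Erdős, P., Selkow, S.M.: Random graph isomorphism. SIAM J. Comput. **9**(3), 628–635 (1980)
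2. van den Berg, J., Kesten, H.: Inequalities with applications to percolation and reliability. J. Appl. Probab. **22**(3), 556–569 (1985)
3. Bogdanov, A., Mossel, E.: On extracting common random bits from correlated sources. IEEE Trans. Inf. Theory **57**(10), 6351–6355 (2011)
4. Bringmann, K., Friedrich, T., Krohmer, A.: De-anonymization of heterogeneous random graphs in quasilinear time. Algorithmica **80**, 3397–3427 (2018)
5. Broder, A.Z.: On the resemblance and containment of documents. In: Compression and Complexity of Sequences, pp. 21–29 (1997)
6. Chiasserini, C.F., Garetto, M., Leonardi, E.: Social network de-anonymization under scale-free user relations. IEEE/ACM Trans. Netw. **24**(6), 3756–3769 (2016)
7. Chung, F., Lu, L.: The average distances in random graphs with given expected degrees. Proc. Natl. Acad. Sci. **99**(25), 15879–15882 (2002)
8. Dai, O.E., Cullina, D., Kiyavash, N., Grossglauser, M.: Analysis of a canonical labeling algorithm for the alignment of correlated Erdős–Rényi graphs. arXiv:1804.09758 (2018)
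9. Finner, H.: A generalization of Hölder's inequality and some probability inequalities. Ann. Probab. **20**(4), 1893–1901 (1992)
10. Korula, N., Lattanzi, S.: An efficient reconciliation algorithm for social networks. Proc. VLDB Endow. **7**(5), 377–388 (2014)
11. Mao, C., Wu, Y., Xu, J., Yu, S.H.: Random graph matching at Otter's threshold via counting chandeliers. Oper. Res. **74**(1), 430–445 (2026)
12. Mossel, E., Xu, J.: Seeded graph matching via large neighborhood statistics. Random Struct. Algorithms **57**(3), 570–611 (2020)
13. Motwani, R., Naor, A., Panigrahy, R.: Lower bounds on locality sensitive hashing. SIAM J. Discrete Math. **21**(4), 930–935 (2007)
14. O'Donnell, R., Wu, Y., Zhou, Y.: Optimal lower bounds for locality-sensitive hashing (except when q is tiny). ACM Trans. Comput. Theory **6**(1), Article 5 (2014)
15. Rácz, M.Z., Sridhar, A.: Matching correlated inhomogeneous random graphs using the k-core estimator. arXiv:2302.05407 (2023)
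16. Vassaux, L.: Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948 (2026)
17. Yu, L., Xu, J., Lin, X.: The power of D-hops in matching power-law graphs. arXiv:2102.12975 (2021)
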